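# The Embedding Complexity of Heuristics

Claude

*Autonomous unpublished manuscript*

## Treewidth Limits (min,+)-Approximation of Minimum Spanning Trees on Every Graph

**Abstract.** Cieslik, Dress, Huber and Moulton proposed to separate the structure of an optimization problem from its numerical data, and to understand heuristics as dynamic programs on search spaces of low embedding complexity. We examine this proposal for Steiner's problem with every vertex a terminal, that is, for minimum spanning trees. A heuristic is modelled as a (min,+)-circuit that may depend on the graph in any way, but not on the edge weights.

We prove that on *every* connected graph of treewidth $k\ge2$, a circuit that approximates the optimum within a factor $r$ for all non-negative weights has at least $2^{k^{c/r}}$ gates, where $c>0$ is an absolute constant. We also construct planar graphs with $n$ vertices and treewidth $O(\log^5 n)$ on which polynomial-size circuits have ratio $\Omega(\log n/\log\log n)$. Ratio $O(\log n)$ is attainable in polynomial size on all graphs. Thus a minor-closed class admits either exact circuits of linear size or no constant-factor circuits of polynomial size. The lower bounds also hold for the Traveling Salesman problem in the shortest-path metric.

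**Keywords:** Dynamic programming, embedding complexity, heuristics, tropical circuits, Steiner's problem, spanning trees, planar graphs, treewidth.

## 1 Introduction

When an exact dynamic program is too large, it is natural to settle for a smaller one that finds a nearly optimal solution. Whether this is possible, and which features of an instance decide it, is a basic question about the method.

Cieslik, Dress, Huber and Moulton [4] introduced embedding complexity in the hope of estimating, instance by instance, the work needed for both exact and heuristic solutions. Their dynamic-programming schemes are built from the structure of an instance alone, and the numbers enter only when a scheme is evaluated. Their main example is an exact scheme for Steiner's problem, of size $\#E\cdot 2^{O(k\log k)}$ on a graph $(V,E)$ of treewidth $k\geq 2$. The heuristic half of the programme was not carried out there.

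There are reasons for optimism. Baker's approximation scheme [1] for weighted vertex cover in planar graphs is a heuristic of this kind, and has linear size however large the treewidth is. Steiner's problem and the Traveling Salesman problem also have approximation schemes on planar graphs [2, 10], but these begin by building a subgraph that depends on the weights. We show that some such departure from the model is unavoidable.

Our results concern dynamic programs that use only minimum and addition and are designed without seeing the weights. They already hold when every vertex is a terminal.

- On every connected graph of treewidth $k\ge2$, ratio $r$ costs at least $2^{k^{c/r}}$ operations (Theorem 6.2).
- On suitable planar graphs of treewidth $k$, ratio $r$ costs $2^{\Omega(k/(r^3\log k))}$ operations. For fixed $r$, this is the cost of the exact scheme up to logarithmic factors in the exponent (Corollary 6.3).
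- On suitable planar graphs of polylogarithmic treewidth, polynomially many operations give only ratio $\Omega(\log n/\log\log n)$. This is tight up to the factor $\log\log n$ (Corollary 6.3).

Such programs are known as *tropical circuits* or *pure dynamic programs*. Exponential lower bounds for directed and undirected spanning trees of complete graphs are due to Jerrum and Snir [6] and to Jukna and Seiwert [7]. Kluk and Nederlof [11] obtained $2^{\Omega(k\log\log k)}$ for tours and directed spanning trees on particular graphs of pathwidth $k$. The communication bound underlying their proof has since been made optimal by Zhang [17]. Korhonen [12] proved a bound for independent sets that holds on every graph, in terms of treewidth and maximum degree. All these circuit bounds concern exact computation.

Approximation by tropical circuits was studied by Jukna and Seiwert [8]. Their reduction to monotone Boolean circuits gives no superpolynomial bound here, because connectivity has small monotone circuits.

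We use several known ideas. Our instances nest two-way choices, as do the diamond graphs of Imase and Waxman [5]. Planar routing through prescribed positions is in the spirit of Pach and Wenger [15]. Our search for an edge leaving a cut is a Karchmer–Wigderson game [9], balanced by the tree-splitting argument of [13]. The main new step shows that cuts from different levels of the nesting often lead to *different occurrences* of an edge in the computed sum. The heuristic then pays for the same edges again at each level.

Section 2 describes the model, and Section 3 the search. Sections 4 and 5 construct the graphs and their weights. The main results are proved in Section 6. Graphs are finite and simple, and $\log$ means $\log_2$.

## 2 A General Scheme for Dynamic-Programming Heuristics

### 2.1 Circuits

Let $G=(V,E)$ be connected, with at least one edge. For $x\in\mathbb R_{\ge0}^E$, let $\mathrm{mst}(x)$ be the least weight of a spanning tree.

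A *circuit* is an acyclic network of gates, one of which is the output. Each gate is a variable $x_e$, a non-negative constant, or the minimum or the sum of two earlier gates. The *size* is the total number of gates. A circuit $\Phi$ is *sound* if $\Phi(x)\ge\mathrm{mst}(x)$ for all $x\ge 0$. It has *ratio* $r\ge 1$ if
$$\mathrm{mst}(x)\le\Phi(x)\le r\cdot\mathrm{mst}(x)\qquad\text{for all }x\ge0 .$$

Constants can be removed. Replacing them by $0$ gives the function $\Phi_0(x)=\lim_{\mu\to\infty}\Phi(\mu x)/\mu$, and $\mathrm{mst}\le\Phi_0\le\Phi$ if $\Phi$ is sound. The rules $\min(0,y)=0$ and $0+y=y$ then eliminate the zeros without increasing the size.

**Lemma 2.1** *Let $G'$ be a connected minor of $G$ with at least one edge. If $G$ has a circuit of size $s$ and ratio $r$, then $G'$ has one of size at most $s$ and ratio $r$.*

*Proof:* Extend the branch sets of the minor to a partition of $V$ into connected sets. Give weight $0$ to the edges inside these sets, keep one variable for each edge of $G'$, and let all other weights tend to infinity. The optimum tends to that of $G'$, so both inequalities persist. Remove the infinite inputs using $\min(\infty,y)=y$ and $\infty+y=\infty$. ∎

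### 2.2 From Schemes to Circuits

A scheme in the sense of [4] describes a space $R\subseteq\prod_{i\in I}P_i$ by a binary hierarchy on $I$ and a ternary relation $R_F$ at each inner node $F$. The embedding complexity of $R$ is the least possible value of $\sum_F\#R_F$.

Merely discarding solutions does not give a useful heuristic for spanning trees. If a tree is discarded, give its edges weight $0$ and all others weight $1$. The optimum is then $0$, and every remaining solution has positive weight.

We therefore allow any index set $I$ and any space $R$ in which each local score is $0$ or a variable $x_e$. The same edge may be used at many localities. The recursion of [4, Theorem 4.1] is then a circuit of size at most $5\sum_F\#R_F$, since each triple accounts for at most one sum, two minima and two inputs. So our bounds apply, up to a factor $5$, to the embedding complexity of every such space with the stated ratio. Circuits may also combine many schemes with different hierarchies.

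### 2.3 Examples

**Exact computation.** The star-treewidth of [4] is the branchwidth, which is at most the treewidth plus one. Hence [4, Theorem 6.1 and Remark 6.3] give circuits of ratio $1$ and size $\#E\cdot2^{O(k\log k)}$ for treewidth $k\ge2$.

**The greedy heuristic** (cf. [5]). Fix an ordering $v_1,\dots,v_n$ of $V$ and put
$$\Phi(x):=\sum_{i=2}^n\min_{j<i}\mathrm{dist}_x(v_i,v_j).$$
The Floyd–Warshall recursion makes this a sound circuit of size $O(n^3)$. If $i$ summands are at least $\delta$, their vertices and $v_1$ have pairwise distance at least $\delta$. Walking around an optimal tree shows $i\delta\le2\,\mathrm{mst}(x)$. Thus the $i$-th largest summand is at most $2\,\mathrm{mst}(x)/i$, and $\Phi$ has ratio $2(1+\ln n)$.

**The Traveling Salesman problem.** The least weight of a closed walk through all vertices lies between $\mathrm{mst}(x)$ and $2\,\mathrm{mst}(x)$. A circuit approximating it within $r$ therefore has ratio $2r$ in our sense, and all our lower bounds carry over.

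## 3 A Divide & Conquer Search

Fix a sound circuit $\Phi$ without constants and of size at most $s$. A *cut* is a non-empty proper subset $U$ of $V$. A gate *detects* $U$ if its value is positive when the edges leaving $U$ have weight $1$ and all others have weight $0$.

By soundness, the output detects every cut. If a minimum gate detects $U$, so do both its predecessors. If a sum gate detects $U$, so does at least one predecessor.

Given weights $x$, unfold $\Phi$ from its output. At a sum gate, follow both predecessors. At a minimum gate, pass to a predecessor attaining the minimum at $x$, and omit the minimum gate itself. The result is a *parse tree* $\tau$. Its inner nodes have two children and are labelled by sum gates. Its leaves are labelled by edges, possibly with repetitions, and their weights add up to $\Phi(x)$. For every cut $U$:

- the root of $\tau$ detects $U$;
- an inner node that detects $U$ has a child that detects $U$;
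- a leaf detects $U$ if and only if its edge leaves $U$.

A *classifier* $f$ is a binary decision tree each of whose inner nodes asks whether a specified gate of $\Phi$ detects the given cut. The terminal node reached by $U$ is its *class* $f(U)$. The *size* of $f$ is its number of inner nodes. There are at most $4^i$ binary trees with $i$ inner nodes. Hence, for $b\ge1$, the number of classifiers of size at most $b$ is at most
$$\sum_{0\le i\le b}(4s)^i\le(8s)^b. \tag{1}$$
Given a finite family $\mathcal D$ of cuts, we call $f$ *$t$-balanced for $\mathcal D$* if no class contains more than $\#\mathcal D/t$ members of $\mathcal D$.

**Lemma 3.1** *Let $\tau$ have $N$ nodes, and let $d\ge1+\log_{3/2}N$. There is a map $\ell$ from cuts to leaves of $\tau$ with the following properties.*

*(i) The edge at $\ell(U)$ leaves $U$.*

*(ii) Let $t\ge1$, and let $\mathcal D$ be a family of cuts of which at most $\#\mathcal D/t$ are mapped to any one leaf. Then some classifier $f$ of size at most $td$ is $t$-balanced for $\mathcal D$ and satisfies $f(U)=f(U')$ for all cuts $U,U'$ with $\ell(U)=\ell(U')$.*

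*Proof:* Given $U$, we maintain a connected set $S$ of nodes of $\tau$. Its top node detects $U$, and no node outside $S$ whose parent lies in $S$ detects $U$. Initially, $S$ is all of $\tau$.

Suppose $\#S\ge2$. A tree of maximum degree at most three on $\#S$ nodes has an edge whose removal leaves two parts of size at most $(2\#S+1)/3$. Choose such an edge of $S$ by a rule independent of $U$, and let $v$ be its lower end. If $v$ detects $U$, keep the part containing $v$. Otherwise, keep the other part.

This preserves the invariant and multiplies $\#S-1$ by at most $2/3$. After at most $d$ questions, one node remains. It detects $U$ and has no child that does, so it is a leaf. Call it $\ell(U)$. This proves (i).

The procedure is a decision tree of depth at most $d$. Each question splits $S$ into disjoint parts, so cuts with the same image under $\ell$ follow the same path.

Call a node of this decision tree *heavy* if more than $\#\mathcal D/t$ members of $\mathcal D$ pass through it. By assumption, no terminal node is heavy. There are at most $t$ heavy nodes at each depth, and hence at most $td$ in all. Stopping at the first node that is not heavy gives the required classifier. ∎

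Note that the same map $\ell$ serves all families $\mathcal D$.

## 4 Nested Grids

Let $m$ be a positive multiple of $4$. The *frame* $\Gamma$ is the grid with vertices $(c,y)$, where the column $c$ runs from $0$ to $10m^2+1$ and the row $y$ from $-4m$ to $4m$. Its *poles* are $(0,-4m)$ and $(0,4m)$. For $p=1,\dots,2m$, *slot* $p$ is the edge joining $(5mp,0)$ and $(5mp+1,0)$.

Although the frame is planar, its slots can be arranged into a chain of parallel pairs in any order.

**Lemma 4.1** *For every ordering $\sigma(1),\dots,\sigma(2m)$ of the slots, $V(\Gamma)$ has a partition into sets $Z_0,\dots,Z_m$, each connected without using slots, such that*

- *one pole lies in $Z_0$ and the other in $Z_m$, and*
- *the slots $\sigma(2i-1)$ and $\sigma(2i)$ both join $Z_{i-1}$ to $Z_i$, for $i=1,\dots,m$.*

*Proof:* Choose integers $o(c)\in[-4m,-2]$ with $|o(c+1)-o(c)|\le1$ such that $o(c)=-2a$ in both columns of slot $\sigma(a)$. This is possible because consecutive slots are $5m-1$ steps apart.

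For $a=1,\dots,2m$, let *lane* $a$ consist of the vertices $(c,y)$ with $y-o(c)\in\{2a,2a+1\}$. Add the vertices below lane $1$ to lane $1$, and those above lane $2m$ to lane $2m$. Each lane meets every column in an interval, and its intervals in consecutive columns share a row.

Both ends of slot $\sigma(a)$ lie in lane $a$. Divide this lane, between the two columns of the slot, into a left half and a right half. Each half is connected and contains no slot.

Now consider those of the lanes $2i-1,\dots,2i+2$ that exist. Let $Z_i$ be the union of their left halves if $i$ is even, and of their right halves if $i$ is odd. These halves are joined to one another in the first or last column, respectively. Lanes $2i-1$ and $2i$ each have one half in $Z_{i-1}$ and one in $Z_i$. Since $m$ is even, the poles lie in $Z_0$ and $Z_m$. ∎

For every $\sigma$, fix such a partition and a spanning tree of each $Z_i$.

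Let $G_0$ be a single edge, with its ends as poles. For $j\ge1$, obtain $G_j$ from the frame by replacing each slot with a copy of $G_{j-1}$, whose poles are identified with the ends of the slot. These $2m$ copies are the *parts* of $G_j$, and we name them after their slots. The poles of $G_j$ are those of its frame.

**Lemma 4.2** *For $J\ge1$, the graph $G_J$ is planar, has maximum degree at most $5$ and treewidth $8m+1$, and satisfies*
$$(2m)^J\le\#V(G_J)\le\#E(G_J)\le m^{8J}.$$

*Proof:* The poles lie on the outer face, so substitution preserves planarity. They have degree at most two and are not ends of slots, which gives the degree bound.

The frame has $8m+1$ rows and at least as many columns. Its treewidth is thus $8m+1$, attained by a decomposition with the first column inside one bag. Attaching the decompositions of the parts at their slots preserves the width, and $\Gamma$ is a minor of $G_J$.

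Finally, the frame has at most $170m^3$ edges, so $\#E(G_J)\le200m^3(2m)^{J-1}\le m^{8J}$. The $(2m)^{J-1}$ innermost frames are vertex-disjoint, which gives the first inequality. The second holds because $G_J$ is connected and contains a cycle. ∎

## 5 Random Trees and Their Tests

### 5.1 Configurations

A *configuration* $\omega$ of $G_j$ will determine a spanning tree $T(\omega)$ and a set $W(\omega)$ of $m^j$ edges on the path between the poles in that tree. The graph $G_0$ has one configuration, for which both consist of its only edge.

For $j\ge1$, a configuration consists of

(a) a configuration $\omega_p$ of each part $p$;

(b) an ordering $\sigma$ of the parts;

(c) a *mark* $\beta_p\in W(\omega_p)$ for each part $p$;

(d) for each $i=1,\dots,m$, a choice of one of the parts $\sigma(2i-1),\sigma(2i)$ as *broken*, the other being *intact*.

To form $T(\omega)$, take the fixed spanning trees of $Z_0,\dots,Z_m$ and all the trees $T(\omega_p)$, and delete the marks of the broken parts. Each pair of parts creates one cycle, and its deleted mark destroys that cycle. So $T(\omega)$ is a spanning tree whose path between the poles traverses all intact parts. Let $W(\omega)$ be the union of the sets $W(\omega_p)$ over the intact parts.

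In a *random configuration*, the $\omega_p$ are independent random configurations. Given these, all choices in (b)–(d) are independent and uniform.

### 5.2 Tests

Let $j\ge1$ and $L:=m^{j-1}$. For $u=1,\dots,m/2$, *unit* $u$ consists of the four parts $\sigma(4u-3),\dots,\sigma(4u)$. These are exactly the parts with a pole in $Z_{2u-1}$.

Order each set $W(\omega_p)$ along its path, and read this order cyclically. For a *shift* $q\in\{0,\dots,L-1\}$, put
$$e_p^q:=\begin{cases}\beta_p&\text{if $p$ is broken,}\\ \text{the element of $W(\omega_p)$ that is $q$ steps after $\beta_p$}&\text{if $p$ is intact.}\end{cases}$$
Let $U(u,q)$ consist of $Z_{2u-1}$ together with, for each part $p$ of unit $u$, the vertices of the component of $T(\omega_p)-e_p^q$ that meets $Z_{2u-1}$. We call $U(u,q)$ a *test of level $j$*.

This set contains no pole of $G_j$. Before the marks are deleted, the only tree edges leaving it are the four edges $e_p^q$ of the unit. Hence exactly two edges of $T(\omega)$ leave it, namely those in its two intact parts. We call them the *pair* of the test. As $u$ and $q$ vary, these pairs partition $W(\omega)$.

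The *tests of $\omega$* are its tests of level $j$ together with, recursively, the tests of $\omega_p$ for all intact parts $p$. The configuration of $G_0$ has no tests. Induction gives:

**(T1)** A test of $\omega$ contains no pole of $G_j$. The edges of $T(\omega)$ leaving it are exactly those of its pair.

**(T2)** For each $i=1,\dots,j$, the pairs of the level-$i$ tests of $\omega$ partition $W(\omega)$.

In particular, a test in a copy of $G_j$ inside $G_J$ is a cut of $G_J$, and all edges leaving it belong to that copy.

### 5.3 Fresh Tests

Fix $J\ge1$ and a circuit for $G_J$ as in Section 3, and put $t:=24J^2$. Consider one of the copies of $G_j$ in the construction of $G_J$, where $1\le j\le J$, and fix the configurations $\omega_p$ of its parts.

Let $\mathcal D$ be the family of all tests of all $2m$ configurations $\omega_p$. This family does not depend on the choices (b)–(d) in the copy. By (T2),
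$$\#\mathcal D=mL(j-1). \tag{2}$$

Let $f$ be a classifier. The *palette* of an edge $e\in W(\omega_p)$ is the set of classes of the $j-1$ tests of $\omega_p$ whose pairs contain $e$. We call $U(u,q)$ *fresh for $f$* if its class belongs to neither of the palettes of the two edges in its pair.

**Lemma 5.1** *Fix a shift $q$ and a classifier $f$ that is $t$-balanced for $\mathcal D$. With probability at least $1-e^{-m/128}$ over the choices (b)–(d), at least $m/32$ of the tests $U(u,q)$ are fresh for $f$.*

*Proof:* Given (b) and (d), the edges $e_p^q$ are cyclic shifts of independent uniform marks. So the ordering $\sigma$, the edges $e_p^q$, and the $m$ binary choices in (d) are mutually independent and uniform. The sets $U(u,q)$ are determined by $\sigma$ and the $e_p^q$ alone.

The sets $W(\omega_p)$ contain $2mL$ edges in all. Each palette has at most $J$ elements. By balance and (2), each class occurs in the palettes of at most $2\#\mathcal D/t\le2mLJ/t$ edges.

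Reveal $\sigma(a)$ and $e^q_{\sigma(a)}$ successively for $a=1,\dots,m$. This covers the first $m/4$ units. Each revealed edge is conditionally uniform on a set of at least $mL$ edges. If $i$ edges of its unit are already known, its palette meets one of their palettes with conditional probability at most
$$iJ\cdot\frac{2mLJ/t}{mL}=\frac{2iJ^2}{t}.$$
Summing over $i=1,2,3$ gives $12J^2/t=1/2$. Thus, whatever happened in earlier units, each of these units has four pairwise disjoint palettes with probability at least $1/2$.

Next reveal the rest of $\sigma$ and the remaining edges $e_p^q$. This determines all classes $f(U(u,q))$. In a unit with disjoint palettes, the class lies in at most one of the four. If it lies in none, the test is fresh. If it lies in one, the test is fresh whenever the corresponding part is broken. This has probability $1/2$, independently for different units.

The number of fresh tests therefore stochastically dominates a binomial variable with parameters $m/4$ and $1/4$. Its mean is $m/16$. By Chernoff's inequality, it is below $m/32$ with probability at most $e^{-m/128}$. ∎

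## 6 The Lower Bound for Steiner's Problem

Put $M:=\#E(G_J)$. For a configuration $\omega$ of $G_J$, write $T=T(\omega)$ and $W=W(\omega)$, and define
$$x^\omega_e:=\begin{cases}M&\text{if }e\in W,\\ 1&\text{if }e\in T-W,\\ JM^2&\text{otherwise.}\end{cases}$$
The tree $T$ shows that
$$\mathrm{mst}(x^\omega)\le2M\cdot\#W. \tag{3}$$

**Theorem 6.1** *Let $J\ge1$ and $s\ge2$, and let $m$ be a positive multiple of $4$ with*
$$m\ge10^6J^3\log m\,\log s. \tag{4}$$
*For every sound circuit $\Phi$ for $G_J$ of size at most $s$, a random configuration $\omega$ satisfies*
$$\Phi(x^\omega)\ge\frac J{64}\,\mathrm{mst}(x^\omega)$$
*with probability at least $1-e^{-m/256}$.*

*Proof:* By Section 2.1, we may assume that $\Phi$ has no constants. Put $t:=24J^2$ and $d:=45J\log m$.

Call $\omega$ *typical* if the following holds for every copy of $G_j$ in the construction with $1\le j\le J$, and for every shift $q$. For each classifier $f$ of size at most $td$ that is $t$-balanced for the family $\mathcal D$ of that copy, at least $m/32$ of the tests $U(u,q)$ are fresh for $f$.

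The number of choices of a copy and a shift is
$$\sum_{j=1}^J(2m)^{J-j}m^{j-1}\le(2m)^J\le M.$$
By (1), there are at most $(8s)^{td}\le s^{4td}$ classifiers to consider. Lemma 4.2 and (4) give
$$\log\bigl(Ms^{4td}\bigr)\le4328\,J^3\log m\,\log s\le0.0044\,m,$$
so $Ms^{4td}\le e^{m/256}$. Apply Lemma 5.1 to each copy, conditionally on the configurations of its parts. A union bound shows that $\omega$ is typical with probability at least $1-e^{-m/256}$.

Fix a typical $\omega$, and suppose that the asserted inequality fails. By (3),
$$\Phi(x^\omega)<\frac{JM\cdot\#W}{32}\le JM^2. \tag{5}$$
Let $\tau$ be a parse tree for $x^\omega$. By (5), all its leaves are labelled by edges of $T$. Every weight is at least $1$, so $\tau$ has fewer than $JM^2\le M^3$ leaves and fewer than $2M^3$ nodes. Since $M\le m^{8J}$, we have $1+\log_{3/2}(2M^3)\le d$. Let $\ell$ be the map of Lemma 3.1.

Call a copy of $G_j$ *active* if it is reached from $G_J$ by passing only to intact parts. There are $m^{J-j}$ active copies of $G_j$, and their tests of level $j$ are exactly the level-$j$ tests of $\omega$.

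Consider an active copy with $j\ge1$, and its family $\mathcal D$. The edges of $T$ in a part $p$ form a subset of $T(\omega_p)$. By (T1) and (T2), each edge of $T$ therefore leaves at most $j-1$ members of $\mathcal D$. So $\ell$ maps at most $j-1$ members of $\mathcal D$ to any one leaf. As (4) implies $m\ge t$, equation (2) gives $j-1\le\#\mathcal D/t$.

Lemma 3.1(ii) now supplies a $t$-balanced classifier of size at most $td$ for this copy. *Select* all level-$j$ tests of the copy that are fresh for this classifier, and do the same for every active copy. Since $\omega$ is typical, the number of selected tests of each level $j$ is at least
$$m^{J-j}\cdot m^{j-1}\cdot\frac m{32}=\frac{\#W}{32}.$$

We claim that $\ell$ is injective on the selected tests. Suppose that distinct selected tests $U$ and $U'$, of levels $j\ge j'$, are mapped to the same leaf. Let $e$ be its label. This edge lies in $T$ and leaves both tests, so it belongs to both pairs by (T1). By (T2), we must have $j'<j$.

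Let $f$ be the classifier of the copy of $G_j$ to which $U$ belongs, and let $p$ be the intact part of that copy containing $e$. The unique level-$j'$ test of $\omega$ whose pair contains $e$ is a test of $\omega_p$, and this test is $U'$. Hence $f(U')$ lies in the palette of $e$. But $\ell(U)=\ell(U')$ implies $f(U)=f(U')$, contrary to the freshness of $U$. This proves the claim.

Every selected test is mapped to a leaf labelled by an edge of its pair, and hence by an edge of $W$. So $\tau$ has at least $J\cdot\#W/32$ leaves of weight $M$. This contradicts (5). ∎

Since $G_J$ is planar, the bound passes to every graph of large treewidth. We use two published results. Every planar graph on $n$ vertices is a minor of a square grid of side $O(n)$ [16]. Every graph with no $g\times g$ grid minor has treewidth $g^{O(1)}$ [3]. Together they give an absolute constant $a$ such that a graph excluding a planar graph on $n\ge2$ vertices as a minor has treewidth at most $n^a$.

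**Theorem 6.2** *There is an absolute constant $c>0$ with the following property. For every connected graph $G$ of treewidth $k\ge2$ and every $r\ge1$, each circuit of ratio $r$ for $G$ has size at least*
$$2^{k^{c/r}}.$$

*Proof:* Let $s$ be the size of such a circuit, which we may take to have no constants.

Every edge occurs as an input. Indeed, give weight $0$ to a spanning tree containing the edge, and weight $1$ to all other edges. The output is then $0$. It must become positive when the weight of the chosen edge is raised to $1$. Hence $s>\#E\ge\max(k,3)$.

If $r\ge\log s$, then $k^{1/r}\le2\le\log s$, and the assertion holds with any $c\le1$.

Otherwise, put $J:=\lfloor64r\rfloor+1$, so that $J\le65r\le65\log s$. For a sufficiently large absolute constant $C$, the number $m:=4\lceil C\log^5s\rceil$ satisfies (4). Since $J/64>r$, Theorem 6.1 shows that $G_J$ has no circuit of ratio $r$ and size at most $s$. By Lemma 2.1, $G_J$ is not a minor of $G$. Therefore
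$$k\le m^{8aJ}\le(\log s)^{r/c}$$
for a suitable absolute constant $c\in(0,1]$, where we used $\log s\ge2$. ∎

**Corollary 6.3**

*(a) For every $r\ge1$ and arbitrarily large $k$, there is a planar graph of maximum degree at most $5$ and treewidth $k$, with $k^{O(r)}$ vertices, on which circuits of ratio $r$ have size $2^{\Omega(k/(r^3\log k))}$.*

*(b) There is an infinite family of planar graphs of maximum degree at most $5$, with $n$ vertices and treewidth $O(\log^5n)$, on which circuits of polynomial size have ratio $\Omega(\log n/\log\log n)$.*

*(c) Let $\mathcal C$ be a minor-closed class. If $\mathcal C$ excludes a planar graph, its connected members have exact circuits of linear size. Otherwise, for every fixed $r$, ratio $r$ requires size $2^{n^{\Omega(1/r)}}$ on $n$-vertex members of $\mathcal C$ for infinitely many $n$.*

*Proof:* For (a), take $G_J$ with $J=\lfloor64r\rfloor+1$ and $k=8m+1$. By Theorem 6.1, the size of a circuit of ratio $r$ must violate (4).

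For (b), take $J$ even and $m=J^5$. Lemma 4.2 gives $\log n=\Theta(J\log J)$, and so $J=\Theta(\log n/\log\log n)$. For every fixed $b$, condition (4) holds with $s=n^b$ once $J$ is large.

For (c), a class excluding a planar graph has bounded treewidth, and the exact scheme of Section 2.3 applies. Any other minor-closed class contains all square grids. These have treewidth $\sqrt n$, and Theorem 6.2 applies. ∎

**Remark 6.4** The bound extends to other terminal sets $A\subseteq V$. Suppose that $G$ is connected and has a $g\times g$ grid minor, $g\ge2$, with a terminal in every branch set. The substitution in Lemma 2.1 turns Steiner's problem for $(G,A)$ into the spanning-tree problem for the grid. A circuit approximating the Steiner optimum within $r$ therefore has size at least $2^{g^{c/r}}$.

**Remark 6.5** The heuristics envisaged in [4] need only succeed with high probability. Theorem 6.1 covers this case for the distribution of $x^\omega$, since it assumes only soundness and the distribution does not depend on the circuit. By averaging, it also covers a random choice among sound circuits of the stated size, made independently of the weights.

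**Remark 6.6** The restriction to minimum and addition is essential. With maximum gates as well, $\mathrm{mst}(x)$ can be computed exactly by $O(n^3)$ operations fixed in advance (cf. [14, 7]). Within the model, we have not closed the gap between the ratio $\Omega(\log n/\log\log n)$ of Corollary 6.3(b) and the ratio $O(\log n)$ of the greedy heuristic. Nor do we know whether the exponent in Theorem 6.2 must decay like $1/r$.

## References

[1] B. S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *J. ACM* 41 (1994).

[2] G. Borradaile, P. Klein and C. Mathieu, An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs, *ACM Trans. Algorithms* 5 (2009).

[3] C. Chekuri and J. Chuzhoy, Polynomial bounds for the grid-minor theorem, *J. ACM* 63 (2016).

[4] D. Cieslik, A. Dress, K. T. Huber and V. Moulton, Embedding complexity: a new Divide & Conquer approach to discrete optimization, exemplified by the Steiner tree problem, manuscript, 2001.

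[5] M. Imase and B. M. Waxman, Dynamic Steiner tree problem, *SIAM J. Discrete Math.* 4 (1991).

[6] M. Jerrum and M. Snir, Some exact complexity results for straight-line computations over semirings, *J. ACM* 29 (1982).

[7] S. Jukna and H. Seiwert, Greedy can beat pure dynamic programming, *Inform. Process. Lett.* 142 (2019).

[8] S. Jukna and H. Seiwert, Approximation limitations of pure dynamic programming, *SIAM J. Comput.* 49 (2020).

[9] M. Karchmer and A. Wigderson, Monotone circuits for connectivity require super-logarithmic depth, *SIAM J. Discrete Math.* 3 (1990).

[10] P. N. Klein, A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights, *SIAM J. Comput.* 37 (2008).

[11] K. Kluk and J. Nederlof, Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width, arXiv:2512.23121.

[12] T. Korhonen, Lower bounds on dynamic programming for maximum weight independent set, *Proc. ICALP* (2021).

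[13] P. M. Lewis, R. E. Stearns and J. Hartmanis, Memory bounds for recognition of context-free and context-sensitive languages, *Proc. 6th Symp. Switching Circuit Theory and Logical Design* (1965).

[14] B. M. Maggs and S. A. Plotkin, Minimum-cost spanning tree as a path-finding problem, *Inform. Process. Lett.* 26 (1988).

[15] J. Pach and R. Wenger, Embedding planar graphs at fixed vertex locations, *Graphs Combin.* 17 (2001).

[16] N. Robertson, P. D. Seymour and R. Thomas, Quickly excluding a planar graph, *J. Combin. Theory Ser. B* 62 (1994).

[17] Z. Zhang, Settling nondeterministic communication complexity of graph connectivity, arXiv:2610.32346.
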